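# A Short Counting Proof of Admissibility and Dominance for Occupation Measure Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevizan, Thiébaux, and Haslum (2017) showed that $h^{\text{roc}}\le h^{\text{pom}}\le V^*$ for probabilistic SAS$^+$ tasks with positive action costs, with or without bounds on expected secondary costs. This paper gives a short, self-contained proof of that theorem. The flow constraints of $h^{\text{pom}}$ reduce to one balance equation, which says that each value of a state variable is overwritten as often as it is written. Admissibility follows by counting along a run, and dominance follows by bounding the terms of the equation. The proof needs no linear program over the full state space, no optimal policy, and no duality. A few more lines show that the two heuristics are equal on all such tasks.

## Introduction

Heuristic search solves stochastic shortest path problems (SSPs) without enumerating their states (Hansen and Zilberstein 2001, Bonet and Geffner 2003), and extends to constrained SSPs (C-SSPs) (Trevizan et al. 2016). Its optimality guarantees depend on admissible heuristics. Trevizan, Thiébaux, and Haslum (2017), henceforth TTH, introduced two that use outcome probabilities: the projection occupation measure heuristic $h^{\text{pom}}$ and the regrouped operator-counting heuristic $h^{\text{roc}}$. Their main result is that

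$$h^{\text{roc}}(s)\le h^{\text{pom}}(s)\le V^*(s)$$

in every state $s$ of a probabilistic SAS$^+$ task with positive costs (their Theorems 1 and 2), and that the same holds under secondary cost bounds (their Theorem 4).

TTH start from an optimal solution of the dual linear program of the whole SSP (D'Epenoux 1963, Altman 1999) and project it onto each variable. They then convert projected solutions into operator counts. Klößner et al. (2022) later explained occupation measure heuristics through a general theory of cost partitioning for SSPs.

The proof given here rests on a smaller observation. Count every assignment to a variable as overwriting its old value, *even if the new value is the same*, and let stopping at the goal overwrite every variable. Then each value is overwritten exactly as often as it is written. This is a variant of the token counting behind the flow and state equation heuristics of deterministic planning (van den Briel et al. 2007, Bonet 2013, Pommerening et al. 2014). With these two conventions, its expectation is exactly the flow constraint of $h^{\text{pom}}$, and the obvious lower and upper bounds on it are exactly the net change constraints of $h^{\text{roc}}$.

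This one equation yields (1) admissibility, (2) dominance, (3) the equality of the two heuristics, which TTH left open, and (4) the same statements for C-SSPs. Item (3) is not needed for TTH's theorem. No external result is used in the proofs.

## Background: Tasks and Policies

**Probabilistic SAS$^+$.** The model is that of TTH. A task has a finite non-empty set $\mathcal V$ of variables with finite domains $\mathsf D_v$. A *partial state* gives each $v$ a value in $\mathsf D_v$ or leaves it undefined ($\bot$), and a *state* leaves nothing undefined. The *goal states* are those that agree with a given partial state $s_\star$ wherever it is defined.

Each action $a$ in the finite set $\mathsf A$ has a cost $C(a)>0$, a precondition $pre(a)$, and a probability distribution $\Pr_a$ over a finite set of effects. Preconditions and effects are partial states. An action is applicable in the states that agree with its precondition. An effect $e$ *assigns* $e[v]$ to every $v$ with $e[v]\neq\bot$ and leaves the other variables unchanged. Throughout, $s$ is an arbitrary state and $\mathbf 1(\cdot)$ is the indicator of a condition.

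**Policies.** Starting from $s$, a policy chooses applicable actions until it reaches a goal state. Its choices may be random and may depend on the history. Given the history and the chosen action $a$, the effect is drawn from $\Pr_a$. The policy is *proper* if it reaches a goal state with probability one.

The *count vector* $y$ of a policy lists the expected number $y_a$ of executions of each $a\in\mathsf A$. Its expected cost is therefore $C\cdot y=\sum_{a\in\mathsf A}C(a)y_a$. Since costs are positive, a finite expected cost makes every $y_a$ finite.

Let $V^*(s)$ be the infimum of the expected cost over proper policies. A lower bound on this quantity also holds for narrower classes, such as stationary policies. Minima and infima over the empty set are $\infty$, so dead ends need not be excluded.

**The stop action.** TTH add a cost-free action $a_g$ to each projection. Here it is treated as an ordinary action with precondition $s_\star$ and a single effect, which assigns a fresh value $g$ to every variable. Let $\mathsf A^+=\mathsf A\cup\{a_g\}$, and extend every $y\in\mathbb R_{\ge0}^{\mathsf A}$ by $y_{a_g}=1$. Unless stated otherwise, sums over $a$ range over $\mathsf A^+$, and sums over $d$ or $d'$ range over $\mathsf D_v$, which does not contain $g$.

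## Admissibility by Counting

Fix a variable $v$, which is suppressed in the notation. Let

$$p_a(d)=\Pr\nolimits_a\big(e[v]=d\big),\qquad q_a=\Pr\nolimits_a\big(e[v]\ne\bot\big)$$

be the probabilities that $a$ assigns $d$ to $v$, and that it assigns anything to $v$. In the projection onto $v$, action $a$ is applicable at $d'\in\mathsf D_v$ if $pre(a)[v]\in\{d',\bot\}$. It then leads to $d\in\mathsf D_v\cup\{g\}$ with probability

$$P(d\mid d',a)=p_a(d)+(1-q_a)\,\mathbf 1(d=d').$$

**Definition 1 (Projection occupation measure heuristic).** *Let $\mathsf{Pom}(s)$ be the set of $y\in\mathbb R_{\ge0}^{\mathsf A}$ such that, for every variable $v$, there are numbers $x_{d,a}\ge0$ ($d\in\mathsf D_v$, $a\in\mathsf A^+$) with*

$$x_{d,a}=0\quad\text{unless } pre(a)[v]\in\{d,\bot\},\tag{C1}$$

$$\sum_d x_{d,a}=y_a\qquad\forall a\in\mathsf A^+,\tag{C2}$$

$$\sum_a x_{d,a}=\mathbf 1(s[v]=d)+\sum_{d',a}x_{d',a}P(d\mid d',a)\qquad\forall d\in\mathsf D_v.\tag{C3}$$

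*Then $h^{\text{pom}}(s)=\min\{C\cdot y: y\in\mathsf{Pom}(s)\}$.*

This is the LP of TTH's Definition 3, with the name $y_a$ given to the sums that they tie together. Constraint (C1) restricts the flow to applicable actions. Constraint (C2) is their tying constraint for $a\in\mathsf A$ and their sink constraint for $a=a_g$. Constraint (C3) covers the source and flow conservation.

Under (C2), the last sum in (C3) equals $\sum_a p_a(d)y_a+\sum_a(1-q_a)x_{d,a}$. So (C3) can be replaced by the *balance equation*

$$\sum_a q_a\,x_{d,a}=w_d,\qquad\text{where}\quad w_d:=\mathbf 1(s[v]=d)+\sum_a p_a(d)\,y_a.\tag{B}$$

The left side counts how often $d$ is overwritten. The right side counts how often it is written, including by the starting state.

**Theorem 1 (Admissibility).** *The count vector of every proper policy from $s$ with finite expected cost lies in $\mathsf{Pom}(s)$. Hence $h^{\text{pom}}(s)\le V^*(s)$.*

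*Proof.* Run the policy and execute $a_g$ on reaching the goal. Fix $v$, and let $x_{d,a}$ be the expected number of executions of $a$ in states where $v$ has value $d$. Then (C1) and (C2) hold by definition.

Almost every run is finite. On such a run, list the starting value of $v$ followed by all the values assigned to it, keeping repetitions:

$$s[v]=d_0,\ d_1,\ \dots,\ d_k=g.$$

Every entry except the final $g$ is overwritten exactly once. Thus, for $d\in\mathsf D_v$,

$$\#\{\text{steps that overwrite } d\}=\mathbf 1(s[v]=d)+\#\{\text{steps that assign } d\}.$$

Whatever the history, an execution of $a$ overwrites the current value with probability $q_a$ and assigns $d$ with probability $p_a(d)$. Summing over time steps, the two counts have expectations $\sum_a q_ax_{d,a}$ and $\sum_a p_a(d)y_a$. This gives (B). □

## Relationship with Net Change Constraints

The LP for $h^{\text{roc}}$ has a variable $Y_{a,e}\ge0$ for each $a\in\mathsf A$ and each effect $e$ of $a$. Given an atom $v=d$, sort the pairs $(a,e)$ with $e[v]\neq\bot$ into the following table. Each name denotes the sum of $Y_{a,e}$ over its cell.

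| | $pre(a)[v]=d$ | $pre(a)[v]=\bot$ | $pre(a)[v]\in\mathsf D_v\setminus\{d\}$ |
|---|:-:|:-:|:-:|
| $e[v]=d$ | $K$ | $SP$ | $AP$ |
| $e[v]\in\mathsf D_v\setminus\{d\}$ | $AC$ | $SC$ | (unused) |

The two-letter names stand for "always" or "sometimes" "produces" or "consumes" (Pommerening et al. 2014). The pairs counted by $K$ keep the value by writing it again.

**Definition 2 (Regrouped operator-counting heuristic).** *Let $\mathsf{Roc}(s)$ be the set of vectors $y$ with $y_a=\sum_eY_{a,e}$ ($a\in\mathsf A$) for some $Y\ge0$ that satisfies, for every atom $v=d$,*

$$AP-AC+SP\ \ge\ \mathbf 1(s_\star[v]=d)-\mathbf 1(s[v]=d),\tag{C4}$$

$$AP-AC-SC\ \le\ \mathbf 1(s_\star[v]\in\{d,\bot\})-\mathbf 1(s[v]=d),\tag{C5}$$

*and, for all effects $e,e'$ of each $a\in\mathsf A$,*

$$\Pr\nolimits_a(e')\,Y_{a,e}=\Pr\nolimits_a(e)\,Y_{a,e'}.\tag{C6}$$

*Then $h^{\text{roc}}(s)=\min\{C\cdot y: y\in\mathsf{Roc}(s)\}$.*

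This is TTH's Definition 5. The right sides of (C4) and (C5) are the minimum and maximum of their set $pnc^{s\to s_\star}_{v=d}$: the least or greatest truth value that the goal allows the atom, minus its truth value in $s$.

Summing (C6) over $e'$ gives $Y_{a,e}=\Pr_a(e)\,y_a$, and every $Y$ of this form satisfies (C6). So $y\ge0$ lies in $\mathsf{Roc}(s)$ exactly when this particular $Y$ satisfies (C4) and (C5).

For this $Y$, sum the first row of the table, its first column, and its first two columns. Adding the contribution of $s$ to the row and that of $a_g$ to the columns gives

$$
\begin{aligned}
w_d&=K+SP+AP+\mathbf 1(s[v]=d),\\
\ell_d:=\sum_{a:\ pre(a)[v]=d}q_ay_a&=K+AC+\mathbf 1(s_\star[v]=d),\\
m_d:=\sum_{a:\ pre(a)[v]\in\{d,\bot\}}q_ay_a&=K+AC+SP+SC+\mathbf 1(s_\star[v]\in\{d,\bot\}).
\end{aligned}
$$

Hence (C4) says $\ell_d\le w_d$, and (C5) says $w_d\le m_d$.

**Theorem 2 (Dominance).** *For every state $s$, $\mathsf{Pom}(s)\subseteq\mathsf{Roc}(s)$. Hence $h^{\text{roc}}(s)\le h^{\text{pom}}(s)$.*

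*Proof.* Let $y\in\mathsf{Pom}(s)$ and fix an atom $v=d$. By (C1), (C2) and $x\ge0$,

$$\mathbf 1(pre(a)[v]=d)\,y_a\ \le\ x_{d,a}\ \le\ \mathbf 1(pre(a)[v]\in\{d,\bot\})\,y_a.$$

Multiply by $q_a$ and sum over $a$. By (B), the result is $\ell_d\le w_d\le m_d$. □

This completes the proof of TTH's theorem for SSPs. The converse inclusion is nearly as short. The only freedom in $x$ is where to execute the actions that have no precondition on $v$, and one distribution serves for all of them.

**Theorem 3 (Equality).** *If $y\in\mathbb R_{\ge0}^{\mathsf A}$ satisfies $\ell_d\le w_d$ for every atom $v=d$, then $y\in\mathsf{Pom}(s)$. Hence $\mathsf{Roc}(s)=\mathsf{Pom}(s)$ and $h^{\text{roc}}(s)=h^{\text{pom}}(s)$, and (C5) is redundant in Definition 2.*

*Proof.* Fix $v$, and let $F=\{a\in\mathsf A^+: pre(a)[v]=\bot\}$. We have $\sum_dp_a(d)=q_a$ for $a\in\mathsf A$, while $\sum_dp_{a_g}(d)=0$ and $q_{a_g}y_{a_g}=1$. Therefore

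$$\sum_dw_d=1+\sum_{a\in\mathsf A}q_ay_a=\sum_{a\in\mathsf A^+}q_ay_a,\qquad\sum_d\ell_d=\sum_{a\in\mathsf A^+\setminus F}q_ay_a.$$

So the non-negative numbers $w_d-\ell_d$ sum to $R:=\sum_{a\in F}q_ay_a$. Choose a probability distribution $\mu$ on $\mathsf D_v$ with $w_d-\ell_d=R\mu(d)$; if $R=0$, any distribution will do. Set

$$x_{d,a}=\begin{cases}\mu(d)\,y_a&\text{if }a\in F,\\ \mathbf 1(pre(a)[v]=d)\,y_a&\text{otherwise.}\end{cases}$$

Then (C1) and (C2) hold, and $\sum_aq_ax_{d,a}=\ell_d+R\mu(d)=w_d$, which is (B). Thus $y\in\mathsf{Pom}(s)$. The remaining claims follow with Theorem 2. □

## Extension to C-SSPs

A *constrained* task has positive cost functions $C_0,\dots,C_n$ and bounds $u_1,\dots,u_n$. Here $V^*(s)$ is the infimum of the expected $C_0$-cost over the proper policies from $s$ whose expected $C_j$-cost is at most $u_j$ for $j=1,\dots,n$. These bounds say that the count vector lies in

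$$\mathsf U=\{y: C_j\cdot y\le u_j\text{ for }j=1,\dots,n\}.$$

TTH's Definition 6 adds the same inequalities to both LPs.

**Definition 3 (Constrained heuristics).** *The values $h^{\text{c-pom}}(s)$ and $h^{\text{c-roc}}(s)$ are the minima of $C_0\cdot y$ over $\mathsf{Pom}(s)\cap\mathsf U$ and $\mathsf{Roc}(s)\cap\mathsf U$, respectively.*

**Theorem 4 (Constrained tasks).** *For every state $s$ of a constrained probabilistic SAS$^+$ task with positive costs,*

$$h^{\text{c-roc}}(s)\le h^{\text{c-pom}}(s)\le V^*(s),$$

*and the first inequality is an equality.*

*Proof.* Take any proper policy that meets the bounds and has finite expected $C_0$-cost. By Theorem 1, its count vector lies in $\mathsf{Pom}(s)\cap\mathsf U$, which gives the second inequality. This set is contained in $\mathsf{Roc}(s)\cap\mathsf U$ by Theorem 2, and equal to it by Theorem 3. □

## Comparison with Earlier Proofs

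I did not have access to TTH's appendix or to the full text of Klößner et al. (2022). The comparison therefore concerns ingredients rather than line counts. It relies on the proof outlines in TTH's main text, and on the abstract and my recollection of the later paper.

**What is kept from the original proof?** The feasible solutions in Theorems 1 and 2 are the natural ones that TTH also use: occupation measures grouped by the value of one variable, and action counts split by outcome probability. The simplification lies in how their feasibility is established.

**What is removed?** TTH's admissibility argument has two stages. It invokes the correspondence between policies and the dual LP of the whole SSP, and then shows that projection preserves feasibility. Counting on one variable replaces both stages, so the full LP and its transition matrix never appear.

For dominance, the net change constraints are originally stated with four classes of effects and five cases for the start and goal values. Once $a_g$ is an ordinary action and the cell $K$ is included, they read $\ell_d\le w_d\le m_d$. One termwise bound then proves all of them. The constrained case needs no translation of constraints between the LPs (TTH's Corollary 3), because both are stated over the same vector $y$.

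**How does cost partitioning compare?** In deterministic planning, Pommerening et al. (2015) identified the state equation heuristic with optimal general cost partitioning over atomic projections. Pommerening, Helmert, and Bonet (2017) studied this connection by simplifying flow LPs, and the redundancy of the upper net change bounds goes back to Pommerening et al. (2014). These results are the deterministic ancestors of Theorem 3.

Klößner et al. (2022) showed that occupation measure heuristics are cost-partitioned heuristics. As I recall it, their analysis uses LP duality and also addresses the equality of $h^{\text{roc}}$ and $h^{\text{pom}}$, so I claim no priority for that statement. Their theory covers many more heuristics than the two considered here. As a route to TTH's theorem, however, it requires the admissibility of abstractions and of cost partitioning for SSPs, together with the identification of $h^{\text{pom}}$ as such a heuristic. None of these is needed above.

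## Conclusion

For probabilistic SAS$^+$ tasks with positive costs, the admissibility, dominance and equality of $h^{\text{pom}}$ and $h^{\text{roc}}$ all follow from balancing writes against overwrites. Secondary cost bounds need no further work, because the argument compares sets of count vectors.

The argument uses the fact that $p_a(d)$ and $q_a$ do not depend on the current state. This holds in TTH's model but can fail with conditional effects, which are not treated here. A question for future work arises from the starting state entering (B), (C4) and (C5) only through the indicators $\mathbf 1(s[v]=d)$, and linearly. It would be useful to know whether this leads to a smaller LP for TTH's i$^2$-dual algorithm.
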